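\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Highly-Smooth Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order smoothness speeds up convex optimization from noisy function values when queries are free of charge. Bach and Perchet asked whether it also helps in the bandit setting, where the loss is paid at the queried point. We determine the minimax regret of unconstrained adversarial convex bandits with $\beta$ bounded derivatives, up to logarithmic factors, for every integer $\beta\ge2$, every dimension $d$ and every horizon $N$. There are five regimes. Smoothness beyond the second order helps exactly when $d^{7/2}\ll N\ll d^{2\beta+1}$, and in this window the regret follows two new rates that depend on $\beta$. For $\beta=3$ they are $d^{25/27}N^{16/27}$ and $d^{13/11}N^{6/11}$. They are attained by an explicit algorithm that measures curvature with rare long-range queries. As $\beta$ grows, the regret approaches $d^{5/4}\sqrt N$, against $d\sqrt N$ when queries are free.
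\end{abstract}

\section{Introduction}

When a convex function can only be evaluated, and only with noise, its gradient has to be inferred from values at nearby points. The smoother the function, the farther apart these points may be, and the less the noise matters. \citet{polyak} turned this into faster rates for strongly-convex optimization, and \citet{bach} extended the idea to sequences of convex losses. With $\beta$ bounded derivatives in dimension $d$, they obtain a cumulative regret of order $N(d^2/N)^{(\beta-1)/(2\beta)}$ after $N$ rounds. This approaches the rate $d\sqrt N$ of linear losses as $\beta$ grows.

Their result holds in the first of the following two protocols.
\begin{itemize}
\item \emph{Online optimization}: the learner pays the loss at one point and queries it at another.
\item \emph{Bandit learning}: the two points coincide.
\end{itemize}
In the second protocol, a query at distance $\delta$ from the current estimate may cost $\delta^2$, however smooth the loss is. Widely spaced queries are therefore expensive. The first open question of \citet{bach} is whether high-order smoothness is of any use in this setting. We answer it by computing the minimax regret.

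An adversary fixes convex losses $f_1,\dots,f_N:\rb^d\to\rb$ in the class $\F_\beta$ of Section~\ref{sec:class}. At round $n$, the learner chooses $x_n\in\rb^d$ from its past observations and its own randomness, and observes $Y_n=f_n(x_n)+\xi_n$. The noises $\xi_n$ are independent standard Gaussians. As in the unconstrained setting of \citet{bach}, plays are unrestricted and the comparator has bounded norm:
$$
\Reg_\beta(d,N)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_N\in\F_\beta}\ \Big\{\E\sum_{n=1}^Nf_n(x_n)-\min_{\|z\|\le1}\sum_{n=1}^Nf_n(z)\Big\}.
$$
With $\alpha=\frac{(\beta-2)(2\beta-3)}{2(\beta-1)^2}\in[0,1)$, define
\begin{equation}\label{eq:phi}
\Phi_\beta(d,N)=\min\Big\{N,\ \ (dN)^{2/3},\ \ \big(d^{2+3\alpha}N^2\big)^{\frac1{3+\alpha}},\ \ \big(d^{8\beta-11}N^{3\beta-3}\big)^{\frac1{6\beta-7}},\ \ d^{3/2}\sqrt N\Big\}.
\end{equation}
Throughout, $L=\log(3dN)$, and $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line.

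\begin{theorem}\label{thm:main}
For every integer $\beta\ge2$ and all $d,N\ge1$,
$$
c\,L^{-7/2}\,\Phi_\beta(d,N)\ \le\ \Reg_\beta(d,N)\ \le\ C\,L^{11/2}\,\Phi_\beta(d,N).
$$
\end{theorem}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{c}{Horizon}&\multicolumn{1}{c}{Minimax regret}&\multicolumn{1}{c}{$\beta=3$}&\multicolumn{1}{c}{$\beta\to\infty$}\\
$N\le d^2$&$N$&$N$&$N$\\
$d^2\le N\le d^{7/2}$&$(dN)^{2/3}$&$(dN)^{2/3}$&$(dN)^{2/3}$\\
$d^{7/2}\le N\le d^{\nu}$&$(d^{2+3\alpha}N^2)^{1/(3+\alpha)}$&$d^{25/27}N^{16/27}$&$d^{5/4}\sqrt N$\\
$d^{\nu}\le N\le d^{2\beta+1}$&$(d^{8\beta-11}N^{3\beta-3})^{1/(6\beta-7)}$&$d^{13/11}N^{6/11}$&\\
$d^{2\beta+1}\le N$&$d^{3/2}\sqrt N$&$d^{3/2}\sqrt N$&
\end{tabular}
\caption{The five regimes of Theorem~\ref{thm:main}, without logarithmic factors. Here $\nu=2+\frac{(2\beta+2)(2\beta-3)}{5\beta-8}$, which equals $5$ for $\beta=2$, equals $38/7$ for $\beta=3$, and tends to infinity with $\beta$.}
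\label{fig:rates}
\end{figure}

Figure~\ref{fig:rates} shows which term is active at each horizon. The theorem has the following consequences.
\begin{itemize}
\item \textbf{High-order smoothness helps in a precise window.} We have $\Phi_2=\min\{N,(dN)^{2/3},d^{3/2}\sqrt N\}$. For $\beta\ge3$, $\Phi_\beta<\Phi_2$ if and only if $d^{7/2}<N<d^{2\beta+1}$. Each additional derivative extends the window by a factor $d^2$.
\item \textbf{The bandit constraint has a price at every order.} If $N=d^s$ with $s\ge7/2$ fixed, the exponent of the regret tends to that of $d^{5/4}\sqrt N$ as $\beta\to\infty$. This is larger by $d^{1/4}$ than the limiting rate in online optimization.
\item \textbf{At long horizons, smooth losses are as hard as all convex losses.} For $N\ge d^{2\beta+1}$, the lower bound matches the upper bound of \citet{bakhtiari}, which assumes no smoothness.
\end{itemize}
The lower bound applies a fortiori to learners that must play in the unit ball. Our algorithm for the two new regimes does play outside the ball, and we do not prove a constrained version of that upper bound.

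\subsection{Smoothness assumption}\label{sec:class}

Vectors carry the Euclidean norm, matrices and tensors carry the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The class $\F_\beta$ consists of the convex functions $f\in C^\beta(\rb^d)$ such that
$$
|f(0)|\le1\qquad\text{and}\qquad\|\nabla^jf(x)\|\le1\quad\text{for all }x\in\rb^d,\ j=1,\dots,\beta .
$$
By the Landau--Kolmogorov inequalities, the bounds for $j=1$ and $j=\beta$ imply the others up to constants \citep[Lemma~1]{bach}. Thus $\F_\beta$ is the class of Lipschitz and $\beta$-th order smooth losses from that paper, with its constants normalized.

\paragraph{Example: logistic losses.}
If $\|a\|\le1$, then for every $\beta$ a constant multiple of $x\mapsto\log(1+\exp(-\ip ax))$ belongs to $\F_\beta$, and the same holds for averages of such losses. Theorem~\ref{thm:main} then gives a bandit regret of $O_\delta(d^{5/4}N^{1/2+\delta})$ for every $\delta>0$, with no strong convexity.

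\subsection{Related work}

For highly-smooth and strongly-convex functions, the optimization error is now well understood, including its dependence on $d$ \citep{polyak,akhavan20,akhavan24,zhang,loginov}. The gains in these works concern a point that differs from the queries.

For convex bandits, \citet{flaxman} introduced one-point gradient estimates, and \citet{saha} obtained the rate $(dN)^{2/3}$ for $\beta=2$. \citet{bubeck17} conjectured the rate $d^{3/2}\sqrt N$ for general convex losses, and \citet{bakhtiari} recently proved the upper bound. To our knowledge, these were also the best bounds for $\F_\beta$ with $\beta\geq3$.

The classical lower bound is $d\sqrt N$ \citep{shamir}. \citet{rajaraman} raised it to $\min\{\sqrt d\,N^{3/4},d^{4/3}\sqrt N\}$ for a fixed non-smooth Lipschitz loss and $N\gtrsim d^2$. Theirs is the closest earlier lower bound. We borrow from it the idea of a hidden tube $\{b=Wa\}$ outside of which a soft maximum masks the signal. Like them and \citet{nguyen}, we use Fisher information and set aside the directions in which $W$ is well known. Hiding a sequence of random directions goes back to \citet{nemirovski}, and the use of a wall function for this purpose to \citet{bubeck19}. What is new here is a wall with $\beta$ bounded derivatives, and its combination with a tube over many epochs. Together they produce the exponents in \eqref{eq:phi}.

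Our algorithm uses Gaussian estimates of gradients and Hessians, as do \citet{lattimore}, \citet{fokkema} and \citet{bakhtiari}. \citet{suggala} used Hessian estimates for quadratic losses. Mirror descent with a log-determinant on lifted covariance matrices is taken from \citet{zimmert}. The new ingredients are Lemma~\ref{lem:curv} and the mixture of query radii that it leads to.

\section{Curvature Lemma}\label{sec:lemma}

In online optimization, smoothness serves to cancel the bias of a gradient estimate. We use it differently, through one fact: a highly-smooth convex function cannot lose its curvature quickly. If its second derivative along a line is $\kappa$ at some point, then its slope grows by about $\kappa^{(\beta-1)/(\beta-2)}$ along that line.

\paragraph{Towards the comparator.}
On the segment from the current point to the comparator, this fact shows that a damped quadratic model stays almost below the loss. The model remains valid far from the current point, so we need no focus region and no restarts.

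\paragraph{Towards the queries.}
On the rays along which the learner explores, it shows that if short queries are expensive, then the curvature is also visible to long queries. Long queries measure it with much less noise.

\medskip
Fix $f\in\F_\beta$, a point $m$ with $\|m\|\le1$, and $\Sigma\succ0$ with $\tr\Sigma\le2$. For $G\sim\mathcal N(0,I_d)$ and $X_\rho=m+\rho\Sigma^{1/2}G$, let
$$
\phi(\rho)=\E f(X_\rho),\qquad g_\rho=\E\nabla f(X_\rho),\qquad H_\rho=\E\nabla^2f(X_\rho).
$$
The function $\phi$ is convex, even and $\sqrt2$-Lipschitz. Gaussian integration by parts gives $\phi'(\rho)=\rho\tr(\Sigma H_\rho)$. The next lemma is proved in Appendix~\ref{app:curv}.

\begin{lemma}\label{lem:curv}
Let $\|z\|\le1$ and $y=z-m$. For all $\rho>0$, $\mu\ge0$ and $0<w\le\ell$,
\begin{align}
f(z)&\ge\phi(\rho)-\rho\,\phi'(\rho)+\ip{g_\rho}y,\label{eq:tangent}\\
f(z)&\ge\phi(\rho)-\rho\,\phi'(2\rho)+\ip{g_\rho}y+\mu\,y^\top H_\rho y-C\mu^{\beta-1},\label{eq:quadratic}\\
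\phi'(w)&\le C\,\frac w\ell\,\big(\phi'(\ell)+\ell^{\beta-1}\big).\label{eq:radial}
\end{align}
\end{lemma}

\section{Upper Bounds}

\subsection{Intermediate Horizons}\label{sec:algo}

Let $d^{7/2}\le N\le d^{2\beta+1}$, write $\Phi=\Phi_\beta(d,N)$, and set
\begin{equation}\label{eq:params}
\eps=\frac\Phi N,\qquad r=\Big(\frac{d^3}\Phi\Big)^{\frac1{2\beta-2}},\qquad S=r^{2\beta-3},\qquad\ell=\max\Big\{S^{\frac1{\beta-1}},\frac\eps S\Big\}.
\end{equation}
We check in Appendix~\ref{app:main} that
\begin{equation}\label{eq:balance}
\Phi=\eps N=\frac{d^2S}{\eps^2\ell}=\frac{d^3}{Sr},\qquad\eps\le S\ell,\qquad\ell\le r,\qquad\eps\le d^{-1/2}\le r\le1 .
\end{equation}

\paragraph{Queries.}
The learner maintains a mean $m_n$ and a covariance $\Sigma_n$, starting from $m_1=0$ and $\Sigma_1=I/d$. It plays $x_n=m_n+\rho\,\Sigma_n^{1/2}G_n$, where $G_n\sim\mathcal N(0,I_d)$ and the radius $\rho$ is drawn independently as follows. Let $J$ be the largest integer with $2^Jr\le1$. For $j=0,\dots,J$, the learner makes a \emph{long} query of radius $\rho_j$ with probability $p_j$, where
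$$
\rho_j=2^jr,\qquad p_j=\frac{\eps}{2Sr}\,4^{-\beta j}.
$$
These probabilities sum to $p\le\eps/(Sr)\le1$. Otherwise it makes a \emph{short} query, of radius $w=\sqrt{\eps\ell/S}\le\ell$.

\paragraph{Loss estimates.}
With $\zeta=\Sigma_n^{-1/2}(z-m_n)$ and a constant $B$ depending only on $\beta$, define the quadratic function
\begin{equation}\label{eq:estimate}
\hat q_n(z)=Y_n\Big[\frac{\ip{G_n}\zeta}\rho+B\,1_{\rm long}\big(\ip{G_n}\zeta^2-\|\zeta\|^2\big)\Big].
\end{equation}
Let $\hat Q_n$ be the symmetric matrix such that $\hat q_n(z)=\binom1z^{\!\top}\hat Q_n\binom1z$. The mean of $\hat q_n$ under $\mathcal N(m,\Sigma)$ is then $\ip{\hat Q_n}{Z(m,\Sigma)}$, where
$$
Z(m,\Sigma)=\begin{pmatrix}1&m^\top\\m&\Sigma+mm^\top\end{pmatrix}.
$$

\paragraph{Update.}
Let $\mathcal Z$ be the set of matrices $Z(m,\Sigma)$ with $\|m\|\le1$, $\|m\|^2+\tr\Sigma\le2$ and $\Sigma\succeq I/(dN)$. It is compact, and convex by Schur complements. Put $Z_n=Z(m_n,\Sigma_n)$ and $\eta=d/\Phi$. Let $\tilde Q_n=\hat Q_n$ if $\eta\|Z_n^{1/2}\hat Q_nZ_n^{1/2}\|_F\le1/2$, and $\tilde Q_n=0$ otherwise. The next state is
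\begin{equation}\label{eq:update}
Z_{n+1}=\mathop{\rm argmin}_{Z\in\mathcal Z}\ \ip{\eta\tilde Q_n+Z_n^{-1}}Z-\log\det Z .
\end{equation}

\begin{proposition}[Upper bound, Intermediate horizons]\label{prop:upper}
Let $d^{7/2}\le N\le d^{2\beta+1}$. For a suitable $B$, the algorithm above has expected regret at most $C\,\Phi_\beta(d,N)\,(1+\log N)$ on every sequence of losses in $\F_\beta$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Two features of the algorithm deserve comment.
\begin{itemize}
\item \textbf{Origin of the rate.} The three expressions for $\Phi$ in \eqref{eq:balance} are the three sources of regret. The error of the quadratic model costs $\eps N$. The noise in the gradients costs $d^2/(\eps w^2)=d^2S/(\eps^2\ell)$. The noise in the Hessians costs $d^3/(Sr)$. The two new regimes correspond to the two possible values of $\ell$.
\item \textbf{Role of the several radii.} In \eqref{eq:quadratic}, a query at radius $\rho$ creates a debt $\rho\phi'(2\rho)$. The curvature measured at radius $2\rho$ repays it. The debt of the largest radius is not repaid, but this radius has probability $O(\eps)$.
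\end{itemize}

\subsection{Short and Long Horizons}

Outside this window, known methods are optimal. Appendix~\ref{app:known} adapts them to our normalization.

\begin{proposition}[Upper bound, Other horizons]\label{prop:known}
For all $d$ and $N$, we have $\Reg_\beta(d,N)\le C\min\{N,\,(dN)^{2/3},\,L^{11/2}d^{3/2}\sqrt N\}$.
\end{proposition}

\section{Lower Bound}\label{sec:lower}

The same three expressions bound the regret of every learner from below.

\begin{proposition}[Lower bound]\label{prop:lower}
There is a constant $C_0$, depending only on $\beta$, with the following property. If $\eps,\ell,r,S\in(0,1]$ satisfy
$$
\ell\le r,\qquad r^2\ge\max\Big\{\frac{C_0L}d,\frac1N\Big\},\qquad S\le\min\{\ell^{\beta-1},r^{2\beta-3}\},\qquad\frac1N\le\eps\le S\ell,
$$
then
$$
\Reg_\beta(d,N)\ge c\,\min\Big\{\eps N,\ \frac{d^2S}{\eps^2\ell},\ \frac{d^3}{SrL^3}\Big\}.
$$
\end{proposition}

We describe the losses here and analyze them in Appendix~\ref{app:lower}. By a rescaling (Lemma~\ref{lem:local}), we may assume that plays have norm at most $30$ and that comparators may have norm up to $10$.

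Fix two convex, nondecreasing $C^\infty$ functions on $\rb$. The first, $\sigma$, vanishes on $(-\infty,-1]$ and equals the identity on $[1,\infty)$. The second, $\Psi$, vanishes on $(-\infty,13]$ and has $\Psi''=200$ on $[14,\infty)$. In particular $\Psi(s)\ge s^2-200$ for $s\ge0$.

\paragraph{Tube, signal and wall.}
Let $D=\lfloor d/2\rfloor$ and write $x=(a,b)\in\rb^D\times\rb^D$, ignoring one coordinate if $d$ is odd. There are $K=\lfloor r^{-2}\rfloor$ epochs of equal length. Draw a matrix $W\in\rb^{D\times D}$ and vectors $u_1,\dots,u_{K+1}\in\rb^D$, all with independent $\mathcal N(0,1/D)$ entries. Let $m_k$ be the projection of $r\sum_{j<k}u_j$ on the ball of radius $3$. In epoch $k$, put $y=a-m_k$ and $e=b-Wa$, and define
$$
T=S\big(\sqrt{\ell^2+\|e\|^2}-\ell\big),\qquad\lambda=\frac\eps r\,\big[\ip{u_k}y\big],\qquad V=Sr\,\Psi\big(\sqrt{1+\|y\|^2/r^2}\big).
$$
The brackets clip their argument to $[-2\|y\|,2\|y\|]$. With high probability, neither the clipping nor the projection has any effect. The \emph{ideal loss} of epoch $k$ is
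\begin{equation}\label{eq:ideal}
g_k(x)=T-\lambda+S\ell\,\sigma\Big(\frac{T+\lambda}{S\ell}-6\Big)+V .
\end{equation}
The first three terms are a soft maximum of $T-\lambda$ and $2T-6S\ell$. The signal $\lambda$ offers a gain of $\eps$ for a step of length $r$ along $u_k$, but it is visible only near the tube $\{b=Wa\}$. The wall $V$ makes it expensive to learn $W$ with queries farther than $r$ from $m_k$.

\paragraph{Opening the wall.}
We want the single point $x_\ast=(\theta,W\theta)$, with $\theta=r\sum_{j\le K+1}u_j$, to collect the gain in every epoch. The wall must then be opened in the direction of $v_k=r\sum_{j>k}u_j$, without the learner noticing. The next lemma, proved in Appendix~\ref{app:wall}, does this smoothly.

\begin{lemma}\label{lem:wall}
Let $r\in(0,1]$, let $\omega\in\rb^D$ be a unit vector, and write $y=t\omega+y_\perp$ with $y_\perp\perp\omega$. There is a convex $C^\infty$ function $h_\omega$ on $\rb^D$ such that:
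\begin{itemize}
\item[(a)] $h_\omega(y)=\sqrt{r^2+\|y\|^2}$ whenever $|t|\le r\|y\|/2$;
\item[(b)] $h_\omega(y)\le\sqrt{r^2+\|y_\perp\|^2}+2r|t|$ for all $y$;
\item[(c)] on $\{\|y\|\le33\}$, the derivatives of orders $0,\dots,\beta$ of $r^{2\beta-2}\,\Psi(h_\omega/r)$ are bounded by $C$.
\end{itemize}
\end{lemma}

The \emph{real loss} of epoch $k$ is \eqref{eq:ideal} with $V$ replaced by $Sr\,\Psi(h_{\omega_k}(y)/r)$, where $\omega_k=v_k/\|v_k\|$. Smoothness restricts the construction in two places.
\begin{itemize}
\item \textbf{The tube} has slope $S$ and is rounded at scale $\ell$, which requires $S\le\ell^{\beta-1}$. This is the counterpart of \eqref{eq:radial}.
\item \textbf{The wall} has curvature $S/r$, which must disappear along $\omega_k$ within a distance $r^2$. This requires $S/r\le(r^2)^{\beta-2}$, that is, $S\le r^{2\beta-3}$. It is the counterpart of \eqref{eq:quadratic} with $\mu$ of order $r^2$.
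\end{itemize}
Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from Propositions~\ref{prop:upper}, \ref{prop:known} and~\ref{prop:lower}.

\section{Conclusion}

We have determined, up to logarithmic factors, how the regret of unconstrained convex bandits depends on the dimension, the horizon and the order of smoothness. High-order smoothness helps because it lets the learner measure curvature at long range and use it at short range.

Three questions remain. (a)~We do not know whether the two new rates can be attained with plays confined to the unit ball, or to a general convex body. (b)~Our hard losses change between epochs, so the regret for a fixed loss may be smaller when $N>d^{7/2}$. (c)~We have not optimized the logarithmic factors or the dependence of the constants on $\beta$. The latter matters for analytic losses, where one would let $\beta$ grow with $N$.

\appendix

\section{Proofs of Technical Lemmas}

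\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

We first show that a convex $u\in C^\beta([0,\ell])$ with $|u^{(\beta)}|\le M$ satisfies
\begin{equation}\label{eq:oned}
\sup_{[0,\ell]}u''\le C_1\Big(\frac{u'(\ell)-u'(0)}\ell+M\ell^{\beta-2}\Big),\qquad C_1=2\beta^2+1 .
\end{equation}
Let $P$ be the Taylor polynomial of $u'-u'(0)$ at $0$, of degree at most $\beta-2$. On $[0,\ell]$ we have $|u'-u'(0)-P|\le M\ell^{\beta-1}$ and $|u''-P'|\le M\ell^{\beta-2}$. Since $u'$ is nondecreasing, $|P|\le u'(\ell)-u'(0)+M\ell^{\beta-1}$. Markov's inequality for polynomials, $\sup|P'|\le2\beta^2\ell^{-1}\sup|P|$, gives \eqref{eq:oned}.

To obtain \eqref{eq:tangent}, take the expectation of $f(z)\ge f(X_\rho)+\ip{\nabla f(X_\rho)}{z-X_\rho}$. To obtain \eqref{eq:radial}, apply \eqref{eq:oned} to $\phi$, using $\phi'(0)=0$ and $|\phi^{(\beta)}|\le\E\|\Sigma^{1/2}G\|^\beta\le C$.

For \eqref{eq:quadratic}, let $u(t)=\E f(X_\rho+ty)$. Then $u(0)=\phi(\rho)$, $u'(0)=\ip{g_\rho}y$, $u''(0)=y^\top H_\rho y\le4$ and $|u^{(\beta)}|\le2^\beta$. Since $X_\rho+y/2$ is the midpoint of $z$ and $X_{2\rho}$,
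$$
2u(1/2)\le f(z)+\phi(2\rho)\le f(z)+\phi(\rho)+\rho\phi'(2\rho).
$$
For $0\le s\le1/4$, convexity and \eqref{eq:oned} on $[0,s]$ give
$$
2u(1/2)\ge2u(0)+u'(0)+\frac{u'(s)-u'(0)}2\ge2u(0)+u'(0)+\frac{s}{2C_1}u''(0)-(2s)^{\beta-1}.
$$
Taking $s=2C_1\mu$ proves \eqref{eq:quadratic} for $\mu\le1/(8C_1)$. For larger $\mu$ it follows from the case $\mu=0$, because then $\mu u''(0)\le4\mu\le C\mu^{\beta-1}$.

\subsection{Proof of Lemma~\ref{lem:wall}}\label{app:wall}

Fix an even $C^\infty$ function $\chi:\rb\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $\psi$ by
$$
\psi(0)=1,\qquad\psi'(0)=0,\qquad\psi''(s)=(1+s^2)^{-3/2}\chi(s/r).
$$
Then $\psi$ is convex, $\psi(s)=\sqrt{1+s^2}$ for $|s|\le r$, and $|\psi'|\le2r$. For $j\ge2$, the derivative $\psi^{(j)}$ is supported in $[-2r,2r]$ and bounded by $Cr^{2-j}$. Moreover, $\psi(s)-s\psi'(s)=1-\int_0^s\tau\psi''(\tau)d\tau$ lies in $[1/\sqrt5,1]$.

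The perspective $P(\rho,t)=\rho\,\psi(t/\rho)$ is therefore convex on $\{\rho>0\}$ and increasing in $\rho$. Set
$$
\rho(y)=\sqrt{r^2+\|y_\perp\|^2},\qquad h_\omega(y)=P(\rho(y),t).
$$
This function is convex and $C^\infty$. If $|t|\le r\|y\|/2$, then $|t|\le r\|y_\perp\|\le r\rho$, which gives (a). The bound $\psi(s)\le1+2r|s|$ gives (b).

For (c), the first derivatives of $P$ are bounded. With $s=t/\rho$, its second derivatives are $\rho^{-1}\psi''(s)$ times $1$, $-s$ or $s^2$. Hence its derivatives of order $j\ge2$ are bounded by $C\rho^{1-j}r^{2-j}$. Since $\|\nabla^j\rho\|\le C\rho^{1-j}$ for $j\ge1$, the chain rule gives
$$
\|\nabla h_\omega\|\le C,\qquad\|\nabla^jh_\omega\|\le C\rho^{1-j}r^{2-j}\quad(j\ge2).
$$
As $\rho\ge r$, we get in particular $\|\nabla^jh_\omega\|\le Cr^{2-2j}$ for all $j\ge1$.

On $\{\|y\|\le33\}$ we have $h_\omega\le67\rho\le C$. Thus $\Psi(h_\omega/r)$ and its gradient are $O(r^{-2})$, and $\Psi'(h_\omega/r)\le C\rho/r$. For $2\le j\le\beta$, expand $\nabla^j[\Psi(h_\omega/r)]$ by Fa\`a di Bruno's formula. The term containing $\Psi'$ is at most $C(\rho/r)\,r^{-1}\rho^{1-j}r^{2-j}\le Cr^{2-2j}$. For $i\ge2$, $\Psi^{(i)}$ is bounded, so each term containing it is at most $Cr^{-i}r^{2i-2j}\le Cr^{2-2j}$. This proves (c).

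\subsection{Reduction to bounded plays}

In the \emph{local game}, plays have norm at most $30$ and comparators have norm at most $10$. The losses are convex and $C^\infty$, and their derivatives of orders $0,\dots,\beta$ are bounded by a constant $C$ on the ball of radius $30$.

\begin{lemma}\label{lem:local}
$\Reg_\beta(d,N)$ is at least $c$ times the minimax regret of the local game. In particular, $\Reg_\beta(d,N)\ge c\sqrt N$.
\end{lemma}

\begin{proof}
Let $\chi:\rb^d\to[0,1]$ be a smooth radial cutoff, equal to $1$ for $\|x\|\le20$ and to $0$ for $\|x\|\ge30$. Let $P(x)=P_0(\|x\|)$, where $P_0$ is smooth, vanishes on $[0,10]$, has $P_0''>0$ on $(10,40)$, and is affine afterwards. Then $P\ge c$ for $\|x\|\ge20$, and $\nabla^2P\succeq cI$ for $20\le\|x\|\le30$.

For a local loss $g$, put $\tilde g=\chi g+C_2P$ with $C_2$ a large constant. Then $\tilde g$ is convex. It equals $g$ for $\|x\|\le10$, is at least $g$ for $\|x\|\le20$, and is at least $\max_{\|x'\|\le30}g(x')$ for $\|x\|\ge20$. For a small constant $c_2\le1$, the function $f(x)=c_2\tilde g(10x)$ belongs to $\F_\beta$.

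Given a learner for the losses $f$, we build a local learner. When the former plays $x$, the latter plays $10x$ if $\|x\|\le3$ and $0$ otherwise. From its observation $Y$, it returns $c_2\chi(10x)Y+c_2C_2P(10x)$, plus independent Gaussian noise of variance $1-c_2^2\chi(10x)^2$. This simulates the feedback for $f$ exactly. The regret on the losses $f$ is at least $c_2$ times the local regret.

For the last claim, let all local losses equal $\delta x^{(1)}$, or all equal $-\delta x^{(1)}$, where $x^{(1)}$ is the first coordinate and $\delta=1/(180\sqrt N)$. By Pinsker's inequality, the two laws of the interaction are within $30\delta\sqrt N=1/6$ in total variation. The average of the two regrets is thus at least $\delta N(10-30/6)$.
\end{proof}

\subsection{Adaptive measurements of a Gaussian matrix}

Let $G\in\rb^{p\times p'}$ have independent standard Gaussian entries. For finitely many $n$, we observe $Y_n=F_n(Gz_n)+\xi_n$. The bounded vector $z_n\in\rb^{p'}$ and the $1$-Lipschitz function $F_n:\rb^p\to\rb$ depend on the past observations, and on side information that is independent of $G$ and of these noises. Let $\mathcal H$ be generated by the side information and all the observations, and put
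$$
\Xi=\sum_n\xi_n\nabla F_n(Gz_n)z_n^\top,\qquad\Gamma=\Big(I+\frac1p\sum_nz_nz_n^\top\Big)^{-1},\qquad\Lambda=-\E\log\det\Gamma .
$$
The matrix $\Xi$ is the gradient in $G$ of the log-likelihood. Note that $\E\tr(I-\Gamma)\le\Lambda$.

\begin{lemma}\label{lem:gauss}
The following hold.
\begin{itemize}
\item[(a)] If $X$ is an affine function of $G$ with bounded $\mathcal H$-measurable coefficients and values in $\rb^{p\times p'}$, then $\E\,{\rm div}_GX=\E\ip X{G-\Xi}$.
\item[(b)] $\E\|\Xi\Gamma^{1/2}\|_F^2\le p\Lambda$.
\item[(c)] If $p=1$, then $\E\big\|\E[G|\mathcal H]\big\|^2\le2\Lambda+\sqrt{p'\Lambda}$.
\end{itemize}
\end{lemma}

\begin{proof}
The posterior log-density of $G$ has gradient $\Xi-G$, so (a) is an integration by parts.

For (b), let $\Xi_n$ and $\Gamma_n$ be defined from the first $n$ terms. Since $\xi_n$ is independent of $G$ and of the past, and $\Gamma_n\preceq\Gamma_{n-1}$,
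$$
\E\|\Xi_n\Gamma_n^{1/2}\|_F^2\le\E\|\Xi_{n-1}\Gamma_{n-1}^{1/2}\|_F^2+\E\,z_n^\top\Gamma_nz_n .
$$
Now $z_n^\top\Gamma_nz_n/p=1-\det\Gamma_n/\det\Gamma_{n-1}\le\log(\det\Gamma_{n-1}/\det\Gamma_n)$, and we sum over $n$.

For (c), view $G$ and $\Xi$ as column vectors. By (a), $\hat G=\E[G|\mathcal H]$ also equals $\E[\Xi|\mathcal H]$. Jensen's inequality and (b) give
$$
\E\|\hat G\|^2=\E\,\hat G^\top\Gamma\hat G+\E\,\hat G^\top(I-\Gamma)\hat G\le\Lambda+\E\,G^\top(I-\Gamma)G .
$$
By (a) with $X=\Gamma G$, the last term equals $\E\tr(I-\Gamma)-\E\ip{\Gamma G}\Xi$. By Cauchy--Schwarz and (b), this is at most $\Lambda+\sqrt{p'\Lambda}$.
\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Fix a comparator $\|z\|\le1$ and let $Z_\ast=Z(z,I/(dN))\in\mathcal Z$. We write $\E_n$ for the expectation given the rounds before $n$.

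\paragraph{Reduction to quadratic losses.}
Use the notation of Section~\ref{sec:lemma} for $(f_n,m_n,\Sigma_n)$, with $y=z-m_n$. Integration by parts gives $\E[f_n(X_\rho)G]=\rho\Sigma_n^{1/2}g_\rho$ and $\E[f_n(X_\rho)(GG^\top-I)]=\rho^2\Sigma_n^{1/2}H_\rho\Sigma_n^{1/2}$. Hence $q_n=\E_n\hat q_n$ and $Q_n=\E_n\hat Q_n$ satisfy
\begin{align*}
q_n(z)&=(1-p)\ip{g_w}y+\sum_{j=0}^Jp_j\big(\ip{g_{\rho_j}}y+B\rho_j^2\,y^\top H_{\rho_j}y\big),\\
\ip{Q_n}{Z_n}&=B\sum_{j=0}^Jp_j\rho_j\phi'(\rho_j),\qquad\qquad\ip{Q_n}{Z_\ast}\le q_n(z)+\frac BN .
\end{align*}
Apply \eqref{eq:tangent} at radius $w$, and \eqref{eq:quadratic} at each radius $\rho_j$ with $\mu=B\rho_j^2$. Since $p_j\rho_j^{2\beta-2}=4^{-j}\eps/2$, averaging gives
\begin{equation}\label{eq:debts}
\E_nf_n(x_n)-f_n(z)\le-q_n(z)+w\phi'(w)+\sum_{j=0}^Jp_j\rho_j\phi'(2\rho_j)+CB^{\beta-1}\eps .
\end{equation}
For the short radius, we claim that for a constant $C_3$ that does not depend on $B$,
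$$
w\phi'(w)\le C_3\,\frac\eps S\,\big(\phi'(r)+S\big)=2C_3\,p_0\rho_0\phi'(\rho_0)+C_3\eps .
$$
If $\ell=S^{1/(\beta-1)}$, this follows from \eqref{eq:radial}, because $w^2/\ell=\eps/S$ and $\ell\le r$. If $\ell=\eps/S$, then $w=\eps/S\le r$, and it follows because $\phi'$ is nondecreasing.

For $j<J$ we have $p_j\rho_j\phi'(2\rho_j)\le4^\beta p_{j+1}\rho_{j+1}\phi'(\rho_{j+1})$. The term $j=J$ is at most $\sqrt2\,p_J\le C\eps$, because $\rho_J>1/2$. Choose $B=\max\{2C_3,4^\beta\}$. Then the terms containing $\phi'$ in \eqref{eq:debts} sum to at most $\ip{Q_n}{Z_n}+C\eps$. Since $\eps\ge1/N$,
\begin{equation}\label{eq:surrogate}
\E_nf_n(x_n)-f_n(z)\le\ip{Q_n}{Z_n-Z_\ast}+C\eps .
\end{equation}

\paragraph{Size of the estimates.}
Write $Z_n=R_nR_n^\top$ with $R_n=\big(\begin{smallmatrix}1&0\\m_n&\Sigma_n^{1/2}\end{smallmatrix}\big)$, and let $A_n=\|Z_n^{1/2}\hat Q_nZ_n^{1/2}\|_F=\|R_n^\top\hat Q_nR_n\|_F$. The matrix $R_n^\top\hat Q_nR_n$ represents \eqref{eq:estimate} in the variable $\zeta$, so
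$$
A_n\le|Y_n|\Big(\frac{\|G_n\|}w+B\,1_{\rm long}\big(\|G_n\|^2+\sqrt d\big)\Big).
$$
We also have $|Y_n|\le2+\|\Sigma_n^{1/2}G_n\|+|\xi_n|$, and each moment of the right side is bounded by a constant. By \eqref{eq:balance}, $\eta d/w^2=\eps$ and $\eta pd^2\le\eps$. Therefore, with $k=8\beta+4$,
\begin{equation}\label{eq:moments}
\eta\,\E_nA_n^2\le C\eta\Big(\frac d{w^2}+pd^2\Big)\le C\eps,\qquad\E_n(\eta A_n)^k\le C\eps^k .
\end{equation}

\paragraph{Mirror descent.}
Let $\mathcal D$ be the Bregman divergence of $-\log\det$. The optimality condition of \eqref{eq:update} gives
$$
\eta\ip{\tilde Q_n}{Z_n-Z_\ast}\le\mathcal D(Z_\ast,Z_n)-\mathcal D(Z_\ast,Z_{n+1})+\sup_{Z\succ0}\big\{\eta\ip{\tilde Q_n}{Z_n-Z}-\mathcal D(Z,Z_n)\big\}.
$$
With $M=\eta R_n^\top\tilde Q_nR_n$, the supremum equals $\tr M-\log\det(I+M)$. Since $\|M\|\le1/2$, this is at most $\|M\|_F^2\le\eta^2A_n^2$. A direct computation gives $\mathcal D(Z_\ast,Z_1)\le d(1+\log N)$. Using \eqref{eq:moments} and $d/\eta=\Phi=\eps N$,
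\begin{equation}\label{eq:omd}
\E\sum_{n=1}^N\ip{\tilde Q_n}{Z_n-Z_\ast}\le C\,\Phi\,(1+\log N).
\end{equation}

\paragraph{Discarded estimates.}
Since $\Sigma_n\succeq I/(dN)$, we have $\tr(Z_n^{-1}Z_\ast)\le1+4dN+d$. Hence $\|I-R_n^{-1}Z_\ast R_n^{-\top}\|_F\le8dN$. By \eqref{eq:moments},
$$
\E\sum_{n=1}^N\big|\ip{\hat Q_n-\tilde Q_n}{Z_n-Z_\ast}\big|\le8dN\sum_{n=1}^N\E\big[A_n1_{\eta A_n>1/2}\big]\le C\,\frac{dN^2\eps^k}\eta\le C\Phi .
$$
The last step uses $\eps\le d^{-1/2}$ and $N\le d^{2\beta+1}$. Adding this to \eqref{eq:omd} and summing \eqref{eq:surrogate} over $n$ proves the proposition.

\subsection{Proof of Proposition~\ref{prop:known}}\label{app:known}

Playing $0$ has regret at most $N$.

For $N\ge d^2$, let $w=(d^2/N)^{1/6}$ and play $x_n=m_n+wG_n/\sqrt d$. Update $m_n$ by projected online gradient descent on the unit ball, with the estimates $\sqrt d\,Y_nG_n/w$. These have mean $g_w$ (for $\Sigma=I/d$) and second moment at most $Cd^2/w^2$. In \eqref{eq:tangent} we have $w\phi'(w)\le w^2$. The regret is thus at most $w^2N+Cd\sqrt N/w\le C(dN)^{2/3}$.

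For the last bound we use \citet[Theorem~1 and the positioning step after it]{bakhtiari}. Their result concerns convex losses from a convex body to $[0,1]$, with centered noise satisfying $\E\exp(\xi^2)\le2$. For $\delta\in(0,1/2)$, their algorithm has regret $O\big(d^{3/2}\sqrt{N\log(3d)}\,\log^5(100dN/\delta)\big)$ with probability at least $1-\delta$. We apply it on the unit ball, to the observations $(Y_n+2)/4$, with $\delta=1/(3N)$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We work in the local game of Lemma~\ref{lem:local} and fix a learner. We will choose a small constant $c_1$, and then $C_0$ large. The constants $C$ below depend on neither. The assumptions give $D\ge Dr^2\ge C_0L/3$ and $1/2\le Kr^2\le1$. Put
$$
M=\min\Big\{\eps N,\ c_1\frac{d^2S}{\eps^2\ell},\ c_1\frac{d^3}{SrL^3}\Big\}.
$$
Each term is at least $\eps K$ when $C_0$ is large, since $K\le\min\{N,d/(C_0L)\}$ and $\eps\le S\ell$. Each epoch has $\lfloor M/(\eps K)\rfloor$ rounds. Their total number $N_0\le N$ satisfies $M/2\le\eps N_0\le M$, and the losses after round $N_0$ are zero.

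Until Section~\ref{app:real}, the learner faces the ideal losses \eqref{eq:ideal}. We write $y_n,e_n,T_n,\lambda_n,V_n$ for the quantities at $x_n=(a_n,b_n)$, so that $\|y_n\|\le33$. The expected amount paid to the tube and the wall is
$$
\Cost=\E\sum_{n\le N_0}(T_n+V_n).
$$
We use the standard bound $\mathbb P(\|W\|>2+s)\le\exp(-Ds^2/2)$. For large $C_0$ it gives
\begin{equation}\label{eq:tail}
\E\big[(1+\|W\|^2)1_{\|W\|>3}\big]\le\frac1{DN}.
\end{equation}

\subsection{Two pointwise inequalities}

From the definitions,
\begin{equation}\label{eq:costs}
T\ge\frac{S\|e\|^2}{2\ell+\|e\|},\qquad\text{and}\qquad V\ge\frac{S\|y\|^2}{2r}\quad\text{if }\|y\|\ge20r .
\end{equation}
The first inequality we need is
\begin{equation}\label{eq:costW}
S^2\min\{\|e\|,9\|y\|\}^2\le C\,Sr\,(T+V).
\end{equation}
For $\|y\|\ge20r$, it follows from the bound on $V$. For $\|y\|\le20r$, we have $\min\{\|e\|,180r\}^2\le Cr\|e\|^2/(2\ell+\|e\|)$ because $\ell\le r$, and we use the bound on $T$.

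Call a play \emph{exposed} if $T\le7S\ell+2\eps\|y\|/r$. This condition does not involve $u_k$. At a play that is not exposed, $T+\lambda\ge7S\ell$, so $g_k=2T-6S\ell+V$ does not depend on $u_k$. The second inequality is
\begin{equation}\label{eq:costU}
\|e\|^2\le C\,\frac\ell S\,(T+V)\qquad\text{at every exposed play.}
\end{equation}
Indeed, at such a play $\|e\|\le\ell+T/S\le\ell(8+2\|y\|/r)$. If $\|y\|\le20r$, then $\|e\|\le48\ell$ and we use the bound on $T$. Otherwise $\|e\|\le3\ell\|y\|/r$, and we use the bound on $V$ and $\ell\le r$.

\subsection{The learner finds few directions of the tube}

\begin{lemma}\label{lem:subspace}
There is a random subspace $E\subset\rb^D$ such that $\dist(y_n,E)\le5\|e_n\|$ for all $n\le N_0$, and
$$
\E\dim E\le C\Big(K+\frac{L^2Sr\,\Cost}{D^2}\Big).
$$
\end{lemma}

\begin{proof}
Let $U$ be the span of $u_1,\dots,u_{K+1}$, and let $\Pi$ be the projection on $U^\perp$. Since $m_k\in U$, we have $\Pi a_n=\Pi y_n$. Take as side information all the $u_k$, the restriction of $W$ to $U$, and the learner's randomness. Then $e_n=\tilde b_n-W\Pi y_n$, where $\tilde b_n=b_n-W(I-\Pi)a_n$ is known before the $n$-th observation.

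The loss is a known $2S$-Lipschitz function of $e_n$. Lemma~\ref{lem:gauss} therefore applies with
$$
G=\sqrt D\,W|_{U^\perp},\qquad p=D,\qquad z_n=\frac{2S}{\sqrt D}\,\Pi y_n .
$$
Let $\mathcal H,\Xi,\Gamma,\Lambda$ be as in that lemma.

\medskip\noindent\emph{Step 1: a bound on $\Lambda$.}
Let $b_n'=\tilde b_n$ if $\|\tilde b_n\|\le6\|\Pi y_n\|$, and $b_n'=0$ otherwise. Put $e_n'=b_n'-W\Pi y_n$. When $\|W\|\le3$, we have $\|e_n'\|\le\min\{\|e_n\|,9\|y_n\|\}$ in both cases.

Let $A$ be the matrix with columns $z_n/\sqrt D$, so that $\Gamma=(I+AA^\top)^{-1}$. Let $R$ be the matrix with columns $-2Se_n'/\sqrt D$. Then $R-GA$ is bounded and $\mathcal H$-measurable. By \eqref{eq:costW} and \eqref{eq:tail},
$$
\E\|R\|_F^2\le\frac CD\,(Sr\,\Cost+1).
$$
The field $X=RA^\top\Gamma$ has divergence $D\tr(AA^\top\Gamma)=D\tr(I-\Gamma)$. Lemma~\ref{lem:gauss}(a) gives
$$
D\,\E\tr(I-\Gamma)=\E\ip R{(G-\Xi)\Gamma A}.
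$$
Since $\|\Gamma A\|_F^2\le\tr(I-\Gamma)\le D$, the bound \eqref{eq:tail} yields $\E\|G\Gamma A\|_F^2\le9D\Lambda+D$. Since $\|\Gamma^{1/2}A\|\le1$, Lemma~\ref{lem:gauss}(b) yields $\E\|\Xi\Gamma A\|_F^2\le D\Lambda$. By Cauchy--Schwarz,
$$
\big(\E\tr(I-\Gamma)\big)^2\le\frac C{D^2}\,(Sr\,\Cost+1)(\Lambda+1).
$$
Every eigenvalue $s$ of $AA^\top$ is at most $CN$, so $\log(1+s)\le CL\,s/(1+s)$. Hence $\Lambda\le CL\,\E\tr(I-\Gamma)$. Solving for $\Lambda$ and using $L\le D$,
\begin{equation}\label{eq:LambdaW}
\Lambda\le C\Big(1+\frac{L^2Sr\,\Cost}{D^2}\Big).
\end{equation}

\medskip\noindent\emph{Step 2: outside a small subspace, $W$ is close to its prior.}
Let $E_0$ be the span of $U$ and of the eigenvectors of $\Gamma$ with eigenvalue less than $1/2$. It is $\mathcal H$-measurable, and $\E\dim E_0\le K+1+2\Lambda$. The projection $P$ on $E_0^\perp$ satisfies $P\preceq2\Gamma$ on $U^\perp$.

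Let $\pi$ be the law of $G|_{E_0^\perp}$ given $\mathcal H$ and $W|_{E_0}$, and let $\gamma$ be the standard Gaussian law on the same space. Then $\nabla\log(d\pi/d\gamma)=\Xi P$. We now bound relative entropy by Fisher information, as in \citet{aras}. The logarithmic Sobolev inequality of \citet{gross} states that ${\rm KL}(\pi\|\gamma)\le\frac12\E_\pi\|\nabla\log(d\pi/d\gamma)\|_F^2$. With Lemma~\ref{lem:gauss}(b), it gives
$$
\E\,{\rm KL}(\pi\|\gamma)\le\E\|\Xi\Gamma^{1/2}\|_F^2\le D\Lambda .
$$

\medskip\noindent\emph{Step 3: enlarging the subspace.}
For a list of rounds $n_1,\dots,n_j$, in any order, put $E_i=E_{i-1}+\rb\,a_{n_i}$. Call the list \emph{lucky} if $\|e_{n_i}\|<\dist(a_{n_i},E_{i-1})/5$ for every $i$. Let $j_\ast\le D$ be the length of a longest lucky list, and let $E=E_{j_\ast}$ for that list. By maximality, $\dist(y_n,E)=\dist(a_n,E)\le5\|e_n\|$ for all $n$.

To bound $j_\ast$, fix $\mathcal H$ and $W|_{E_0}$, which fixes the plays, and draw the rest of $G$ from $\gamma$. Given $W|_{E_{i-1}}$, the vector $e_{n_i}$ is Gaussian with covariance $\dist(a_{n_i},E_{i-1})^2I/D$. Bounding its density by its maximum, the $i$-th condition has probability at most $5^{-D}\exp(D/2)\le\exp(-D)$. A union bound over lists gives
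$$
\E_\gamma\exp(Dj_\ast/2)\le\sum_{j\ge0}N^j\exp(-Dj/2)\le2 .
$$
By the Donsker--Varadhan inequality, $\frac D2\,\E_\pi j_\ast\le{\rm KL}(\pi\|\gamma)+\log2$. Hence $\E j_\ast\le2\Lambda+1$ and $\E\dim E\le K+2+4\Lambda$. We conclude with \eqref{eq:LambdaW}.
\end{proof}

\subsection{The learner does not find the signal}

Fix an epoch $k$. This time, take as side information $W$, the vectors $u_1,\dots,u_{k-1}$, the learner's randomness and the observations of earlier epochs. All of these are independent of $u_k$. Lemma~\ref{lem:gauss} applies to the rounds of epoch $k$, with
$$
G=\sqrt D\,u_k^\top,\qquad p=1,\qquad z_n=\frac{\eps}{r\sqrt D}\,y_n\,1_{\{x_n\text{ exposed}\}},
$$
because the loss is $1$-Lipschitz in $\lambda$ and depends on $u_k$ only at exposed plays. Write $\mathcal H_k$ and $\Lambda_k$ for the corresponding objects, and $\hat u_k=\E[u_k|\mathcal H_k]$. Since $\E\|\hat u_k\|^2\le1$, Lemma~\ref{lem:gauss}(c) gives
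\begin{equation}\label{eq:deltak}
\delta_k:=\E\|\hat u_k\|^2\le3\sqrt{\Lambda_k/D}.
\end{equation}

The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Splitting $\rb^D$ into $E$ and $E^\perp$, we get for every outcome
$$
\log\det\Big(I+\sum_nz_nz_n^\top\Big)\le CL\dim E+\sum_n\dist(z_n,E)^2 .
$$
By Lemma~\ref{lem:subspace} and \eqref{eq:costU}, $\dist(z_n,E)^2\le C\eps^2\ell\,(T_n+V_n)/(Sr^2D)$. Averaging over the epochs and using $Kr^2\ge1/2$,
\begin{equation}\label{eq:LambdaU}
\frac1K\sum_{k=1}^K\frac{\Lambda_k}D\le C\Big(\frac{LK}D+\frac{L^3Sr}{D^3}\,\Cost+\frac{\eps^2\ell}{SD^2}\,\Cost\Big)\le C\Big(\frac1{C_0}+c_1\frac\Cost M\Big).
\end{equation}

We now bound the gain at a round $n$ of epoch $k$. Clipping changes $\ip{u_k}{y_n}$ by at most $33(\|u_k\|-2)_+$, whose expectation is at most $r/100$ for large $C_0$. Since $y_n$ is $\mathcal H_k$-measurable, $\E\lambda_n\le\frac\eps r\E[\|\hat u_k\|\|y_n\|]+\eps/100$. By \eqref{eq:costs} and $\eps\le Sr$,
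$$
\frac\eps r\|\hat u_k\|\|y_n\|\le20\eps\|\hat u_k\|+1_{\|y_n\|\ge20r}\Big(\frac{S\|y_n\|^2}{4r}+\frac{\eps^2\|\hat u_k\|^2}{Sr}\Big)\le20\eps\|\hat u_k\|+\frac{V_n}2+\eps\|\hat u_k\|^2 .
$$
Let $k(n)$ be the epoch of round $n$. Since $g_k\ge T+V-\lambda$, we obtain
$$
\E\sum_{n\le N_0}\Big(g_{k(n)}(x_n)+\frac\eps2\Big)\ge\frac\Cost2+\eps N_0\Big(\frac{49}{100}-\frac{21}K\sum_{k=1}^K\sqrt{\delta_k}\Big).
$$
If $\Cost\ge50\,\eps N_0$, the right side is at least $\eps N_0$, because $\delta_k\le1$. Otherwise $\Cost\le50M$. Then \eqref{eq:deltak}, \eqref{eq:LambdaU} and concavity show that $\frac1K\sum_k\sqrt{\delta_k}\le1/100$, for $c_1$ small and $C_0$ large. In both cases,
\begin{equation}\label{eq:idealregret}
\E\sum_{n\le N_0}\Big(g_{k(n)}(x_n)+\frac\eps2\Big)\ge\frac{\eps N_0}4 .
\end{equation}

\subsection{From ideal to real losses}\label{app:real}

Let $\mathcal G$ be the event on which $\|W\|\le3$, $\|\theta\|\le3$, and for all $k\le K$,
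$$
\tfrac34\le\|u_k\|^2\le4,\qquad\Big\|r\sum_{j<k}u_j\Big\|\le3,\qquad\|v_k\|\le3,\qquad|\ip{u_k}{v_k}|\le\tfrac r4 .
$$
Since $(K+1)r^2\le2$, Gaussian concentration gives $\mathbb P(\mathcal G^c)\le CK\exp(-cDr^2)$. The adversary uses the real losses on $\mathcal G$, and zero losses otherwise. This choice is made before the game starts.

\paragraph{The real losses are admissible.}
On $\mathcal G$ the signal $\lambda$ is affine. The map $(s,t)\mapsto s+S\ell\,\sigma((t-s)/(S\ell))$ is convex and nondecreasing in both arguments. It is applied to the convex functions $T-\lambda$ and $2T-6S\ell$, and the wall is convex, so the real losses are convex.

For $1\le j\le\beta$, the $j$-th derivatives of $T$ and $\lambda$ are bounded by $CS\ell^{1-j}$, using $\eps/r\le S$. By the chain rule, the same holds for the term containing $\sigma$. This bound is at most $C$ because $S\le\ell^{\beta-1}$. The values of these terms are also bounded on the ball of radius $30$. The wall is covered by Lemma~\ref{lem:wall}(c), because $Sr\le r^{2\beta-2}$.

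\paragraph{The comparator gains $\eps/2$ per round.}
On $\mathcal G$ we have $\|x_\ast\|\le3\sqrt{10}<10$. At $x_\ast$, in epoch $k$, we have $T=0$ and $y=ru_k+v_k$. Hence $\eps/2\le\lambda\le5\eps\le5S\ell$, and the term containing $\sigma$ vanishes. Moreover $\|y_\perp\|\le2r$ and $|t|\le5$, so Lemma~\ref{lem:wall}(b) gives $h_{\omega_k}(y)\le13r$, and the wall vanishes. The real loss at $x_\ast$ is thus $-\lambda\le-\eps/2$.

\paragraph{The learner does not see the opening.}
Against the ideal losses, the vectors $y_n$ of epoch $k$ are independent of $\omega_k$, which is uniform on the sphere. Let $\mathcal G'$ be the event that $|\ip{\omega_{k(n)}}{y_n}|\le r\|y_n\|/2$ for all $n\le N_0$. Then $\mathbb P(\mathcal G')\ge1-2N\exp(-Dr^2/8)$.

Run the learner against the ideal and the real losses, with the same randomness and noises. On $\mathcal G\cap\mathcal G'$, Lemma~\ref{lem:wall}(a) and induction on $n$ show that the two runs have the same plays and the same losses. In all cases, the real losses are bounded by $C$ and the ideal losses by $C(1+\|W\|)$. By Cauchy--Schwarz and \eqref{eq:idealregret}, the expected regret against the real losses is at least
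$$
\frac{\eps N_0}4-CN_0\,\mathbb P\big((\mathcal G\cap\mathcal G')^c\big)^{1/2}\ \ge\ \frac{\eps N_0}5\ \ge\ \frac M{10}.
$$
Here we used $\eps\ge1/N$ and $Dr^2\ge C_0L/3$ with $C_0$ large. Some realization of the losses causes at least this much regret, and Lemma~\ref{lem:local} completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The regimes.}
The exponents of $N$ in the five terms of \eqref{eq:phi} satisfy
$$
1>\frac23\ge\frac2{3+\alpha}>\frac{3\beta-3}{6\beta-7}>\frac12,
$$
where the third inequality is equivalent to $5\beta>8$. Consecutive terms coincide at $N=d^2$, $d^{7/2}$, $d^\nu$ and $d^{2\beta+1}$, and $7/2\le\nu\le2\beta+1$. This gives Figure~\ref{fig:rates}.

\paragraph{Proof of \eqref{eq:balance}.}
Let $d^{7/2}\le N\le d^{2\beta+1}$. Then $\Phi$ is the smaller of the third and fourth terms of \eqref{eq:phi}, which we call $\Phi'$ and $\Phi''$. We have $d^3\le\Phi\le d^{\beta+2}$, so $d^{-1/2}\le r\le1$. Also $\eps\le(d^2/N)^{1/3}\le d^{-1/2}$. The relations $\Phi=\eps N=d^3/(Sr)$ and $\eps\le S\ell$ hold by definition. Substituting \eqref{eq:params},
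$$
\frac{\eps^2\Phi}{d^2S}\cdot S^{\frac1{\beta-1}}=\Big(\frac\Phi{\Phi'}\Big)^{3+\alpha},\qquad\frac{\eps^2\Phi}{d^2S}\cdot\frac\eps S=\Big(\frac\Phi{\Phi''}\Big)^{\frac{6\beta-7}{\beta-1}}.
$$
The larger of the two right sides is $1$, so $\Phi=d^2S/(\eps^2\ell)$. It follows that $\eps^3\le\eps^2S\ell=S^3r/d\le(Sr)^3$. Since also $S^{1/(\beta-1)}\le r$, we get $\ell\le r$.

\paragraph{Upper bound.}
Use Proposition~\ref{prop:upper} for $d^{7/2}\le N\le d^{2\beta+1}$, and Proposition~\ref{prop:known} otherwise.

\paragraph{Lower bound.}
If $d<C_0L$, then $\Phi\le CL^{3/2}\sqrt N$, and Lemma~\ref{lem:local} suffices. Otherwise let $\eps=\Phi/N\ge1/N$, and choose $(r_0,S,\ell)$ as follows.
\begin{itemize}
\item If $N\le d^{7/2}$, take $r_0=S=\ell=1$.
\item If $d^{7/2}<N\le d^{2\beta+1}$, take the values $(r,S,\ell)$ of \eqref{eq:params}.
\item If $N>d^{2\beta+1}$, take $r_0=\ell=d^{-1/2}$ and $S=\eps\sqrt d$.
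\end{itemize}
In each case, $\ell\le r_0$, $d^{-1/2}\le r_0\le1$, $S\le\min\{\ell^{\beta-1},r_0^{2\beta-3}\}$ and $\eps\le S\ell$. Moreover,
$$
\Phi\le\min\Big\{\frac{d^2S}{\eps^2\ell},\ \frac{d^3}{Sr_0}\Big\}.
$$
Apply Proposition~\ref{prop:lower} with $r=\max\{r_0,\sqrt{C_0L/d}\}\le\min\{1,r_0\sqrt{C_0L}\}$. The condition $r^2\ge1/N$ holds because either $r=1$ or $N\ge d$. We obtain $\Reg_\beta(d,N)\ge c\,L^{-7/2}\,\Phi$. \hfill$\square$

\end{document}
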